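# Robust Planning for Linear Systems: What Is a Coin Toss Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximin planning for a stable linear system with finitely many actions, a non-convex reward, and $d$ parameters known up to a radius $r$. The robust objective of Leurent, Efimov and Maillard asks for one deterministic sequence of actions. We ask how much would be gained by drawing this sequence at random. For Lipschitz rewards and a long effective horizon $H\ge 1/r$, the largest possible gain is of order $(rH)^{2d/(3d+2)}$, with no logarithmic factor. This quantity is also the threshold of tractability of the original, deterministic problem. Up to a term for unknown disturbances, an algorithm running in time polynomial in $H$ achieves this error, whereas interval-based pessimism can lose order $rH$. Achieving a sufficiently small constant multiple of it is NP-hard. For rewards of Hölder smoothness $s$, the sharp exponent of $H$ becomes $2d/(3d+2s)$.

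## 1 Introduction

A controller that has estimated its model from data must choose actions that perform well for every parameter it has not ruled out. Leurent, Efimov and Maillard [1] formulate this problem for generic rewards and dynamics

$$\dot x(t)=A(\theta)x(t)+Bu(t)+D\omega(t),\qquad A(\theta)=A+\sum_{i=1}^d\theta_i\phi_i. \tag{1}$$

The state $x\in\mathbb R^p$ starts from a known $x_0$, and the disturbance lies between known bounded signals $\underline\omega(t)\le\overline\omega(t)$. The parameter $\theta$ is constant and belongs to a compact confidence region $\mathcal C$. We enclose this region in a cube $Q=\theta^c+[-r,r]^d$, with $0<r\le1$.

A *plan* is a sequence $\mathbf a\in\mathcal A^{\mathbb N}$ over a finite set $\mathcal A$. It applies the controller $u=-K_{a_n}x+u_{a_n}$ during $[n,n+1)$. Its return and the *robust objective* are

$$J(\mathbf a,\theta)=\inf_{\underline\omega\le\omega\le\overline\omega}\sum_{n\ge0}\gamma^nR(x_{n+1}),\qquad V^r(\mathbf a)=\min_{\theta\in\mathcal C}J(\mathbf a,\theta),\qquad V^r_\star=\sup_{\mathbf a}V^r(\mathbf a). \tag{2}$$

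The last appendix of [1] stresses that the worst model is selected after the whole plan has been fixed. Yet the true parameter could not react to a plan drawn at random. For a finitely supported distribution $\mu$ over plans, let $J(\mu,\theta)=\mathbb E_{\mathbf a\sim\mu}J(\mathbf a,\theta)$ and

$$V^{\rm mix}=\sup_\mu\min_{\theta\in\mathcal C}J(\mu,\theta)\ \ge\ V^r_\star. \tag{3}$$

By the minimax theorem [3], $V^{\rm mix}$ is also the value of the best plan under a least favourable prior on $\mathcal C$. **How large can $V^{\rm mix}-V^r_\star$ be?**

The question matters even to a controller that never randomises. Problem (3) is essentially a linear program, so a constructive bound on this gap yields an algorithm for (2). For rewards of smoothness $s$, where $s=1$ means Lipschitz, the answer is expressed through

$$H=\frac1{1-\gamma},\qquad T=r^sH,\qquad \alpha=\frac{2d}{3d+2s}.$$

Section 2 shows that switching from one plan to another has a bounded cost. In Section 3, our first contribution turns any random plan into a deterministic one, at a loss of $O(T^\alpha+\ln(1+rH))$ for all parameters at once. Our second contribution, in Section 4, shows that the order $T^\alpha$ is attained with two actions in a fixed state dimension. In Section 5, our third contribution identifies $T^\alpha$ as the best error achievable for (2) in polynomial time, unless P = NP. Algorithm 1 summarises the method.

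**Notation.** We write $x_n=x(n)$, $[k]=\{1,\dots,k\}$ and $\bar s=\min(s,1)$. The Hölder norm $\|f\|_s$ is the largest of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of those of top order. The positive constants $c,C$ may change between lines. They depend on the dimensions, the constants in Assumptions 1 and 2, and bounds on $x_0,\phi_i,Bu_a,D,\underline\omega,\overline\omega$, but never on $r$ or $H$. Instances indexed by $r,H$ are *admissible* if these data can be chosen independently of $r,H$. The disturbance is *known* if $\underline\omega=\overline\omega$.

> **Algorithm 1: Relaxation, Rounding and Splicing**
>
> 1. Compute a near-optimal $\mu$ for (3) by linear programming.
> 2. Cut discounted time into $k$ equal cells, and give each cell the distribution $\mu$.
> 3. For $j=0,\dots,j_\star$, with the parameters (5):
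>    - if $j\ge1$, bisect every mixed cell;
>    - while the excess is above $k_j$, reduce it by Proposition 1.
> 4. In each cell, keep the remaining plan that is best at $\theta^c$. Return the concatenation.

### 1.1 Related Work

The planner of [1] replaces (2) by a surrogate that takes the worst reward in a predicted interval at each step. It then maximises this surrogate by optimistic tree search [2]. For a fixed branching factor above one, the search error decays with an exponent of order $1/H$, so its guarantee calls for a budget exponential in $H$. Even with an unlimited budget, the surrogate can lose order $rH$ (Proposition 3).

**Static uncertainty.** Robust dynamic programming [4, 5] relies on rectangular uncertainty sets. Without them, the problem is NP-hard and optimal policies may need to randomise [6]. Li and Zhou [7] recently proved strong duality for randomised strategies under static uncertainty, and gave a one-period example where pure strategies do worse. Deterministic policies suffice in atomless models with finitely many criteria [8], which do not cover (1). The benefit of randomisation in one-stage robust problems is studied in [9, 10]. We know of no earlier sharp rate in the horizon and the number of parameters.

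**Duality gaps.** Shapley–Folkman bounds and their refinements [11, 12, 13] concern separable problems with finitely many coupling constraints. They can be applied here after cutting time into $k$ blocks, at a cost $O(k)$. Take $r=s=1$. The classical bound on a grid of $m^d$ parameters gives $k+Hm^d/k+H/m$, hence $H^{(d+1)/(d+2)}$. Sampling the blocks independently gives $H^{2/3}$ up to logarithms. Our exponent is smaller than both for every $d$: it equals $2/5$, $1/2$ and $6/11$ for $d=1,2,3$.

**Discrepancy.** We rely on partial colouring [14, 15, 16]. Combining it with a multiscale decomposition to remove the light atoms of a measure follows Matoušek [17] and Siegel [18]. Alternating sparsification with bisection follows the consensus-splitting algorithm of Alon and Graur [19]. Hadamard lower bounds are classical [14], and their combination with set splitting is due to Charikar, Newman and Nikolov [20]. What we add is the sharp trade-off between discrepancy and the cost of splicing, and its realisation by linear systems of fixed dimension.

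## 2 Block Returns

To splice plans, we need the system to forget its past.

**Assumption 1 (Stability).** There are $c_0\ge1$ and $\rho\in(0,1)$ such that, for every plan and every $\theta\in Q$, the transition matrix of $\dot x=(A(\theta)-BK_{a_{\lfloor t\rfloor}})x$ between times $t'\le t$ has norm at most $c_0\rho^{t-t'}$.

A common quadratic Lyapunov function is sufficient. If all actions share a gain $K$, it suffices that $A(\theta)-BK$ be Hurwitz on $Q$.

**Assumption 2 (Regularity).** The reward $R:\mathbb R^p\to[0,1]$ satisfies $\|R\|_s\le L$ for some $s>0$. If $s>1$, the disturbance is known.

The last restriction is made because an infimum over disturbances need not preserve differentiability. The Lipschitz setting of [1] is not subject to it.

A *block* is an interval $I\subset\mathbb N$, with weight $w(I)=\sum_{n\in I}\gamma^n$. We define $J_I(\mathbf a,\theta)$ as in (2), summing over $n\in I$ only and restarting the state from $x_0$ at time $\min I$. Thus $J_{\mathbb N}=J$, $J_\emptyset=0$, and $J_I$ depends only on the actions in $I$.

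**Lemma 1 (Regularity and near-additivity).** For every plan and all consecutive blocks $I,I'$, it holds on $Q$ that

$$\|J_I(\mathbf a,\cdot)\|_s\le Cw(I),\qquad |J_{I\cup I'}-J_I-J_{I'}|\le C.$$

We measure time by $\tau_n=\sum_{i<n}\gamma^i=H(1-\gamma^n)$. A *cell* is a half-open interval $U\subset[0,H)$, and we identify it with the block $\{n:\tau_n\in U\}$. The weight of a cell differs from its length by at most $1$.

## 3 Derandomisation

We pass from random to deterministic plans through an intermediate object.

**Definition 1 (Fractional plan).** A fractional plan is a finite partition of $[0,H)$ into cells $U$, each carrying a finitely supported distribution $\mu_U$ over plans. Its *profile* and *excess* are

$$F(\theta)=\sum_U\sum_{\mathbf a}\mu_U(\mathbf a)J_U(\mathbf a,\theta),\qquad E=\sum_U\big(|\operatorname{supp}\mu_U|-1\big).$$

A cell is *mixed* if its distribution has at least two atoms. There are at most $E$ mixed cells.

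**Proposition 1 (Excess reduction).** Let $E_0=512\lceil s\rceil^d$. Suppose that $E\ge E_0$ and that all mixed cells have length at most $\ell$. The atoms can be reweighted so that the excess falls to at most $7E/8$, while the profile changes, uniformly on $Q$, by at most

$$C\,r^s\min(H/E,\ \ell+1)\,E^{1/2-s/d}. \tag{4}$$

Using $k$ cells costs $O(k)$, and reducing the excess to $k$ costs $O(Tk^{-1/2-s/d})$. These terms balance at $k=T^\alpha$. It remains to remove the last $k$ surplus atoms, although (4) may grow as $E$ decreases. Algorithm 1 compensates by shortening the mixed cells, with the schedule

$$k=\max(\lceil T^\alpha\rceil,E_0),\quad k_j=\max(k2^{-\eta j},E_0),\quad \eta=\min\Big(1,\frac d{2s}\Big),\quad j_\star=\lceil\log_2(r^{\bar s}H)\rceil. \tag{5}$$

When $r^{\bar s}H\le1$, it simply returns the atom of $\mu$ that is best at $\theta^c$.

**Theorem 1 (Value of randomisation).** Under Assumptions 1 and 2, for every $\mu$ there is a deterministic plan $\hat{\mathbf a}$ such that

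$$J(\hat{\mathbf a},\theta)\ge J(\mu,\theta)-C\,\Gamma\quad\text{for all }\theta\in Q,\qquad\text{where }\ \Gamma=T^\alpha+\ln(1+rH).$$

In particular, $V^{\rm mix}-V^r_\star\le C\Gamma$.

The logarithm is dominated by $T^\alpha$ whenever $s\le1$, and for every $s$ when $r$ is fixed. Since the comparison holds at each $\theta$, it also applies to criteria such as minimax regret.

## 4 Lower Bounds

We now show that a small linear system can impose any discrepancy problem on the planner. In all constructions, $\mathcal C$ is any compact set between $[0,r/d]^d$ and $[-r,r]^d$, such as the Euclidean ball of radius $r$. For $y\in[-1,1]^k$, let $\operatorname{frac}(y)$ count the coordinates outside $\{\pm1\}$.

**Proposition 2 (Embedding).** Let $W\in[-1,1]^{K\times k}$ and $H\ge4k$. There is an instance with $p=2d+3$, two actions, a known disturbance, and constants depending only on $d,s$, such that:

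1. $V^{\rm mix}\ge H/2$;
2. $V^r_\star\ge H/2$ if $Wy=0$ for some $y\in\{\pm1\}^k$;
3. $\displaystyle V^r_\star\le\frac H2-\frac18\inf_{y\in[-1,1]^k}\Big(\operatorname{frac}(y)+\frac{cT}{k(K+k)^{s/d}}\|Wy\|_\infty\Big)$.

**Theorem 2 (Tightness).** For all $d\ge1$, $s>0$, $H\ge64$ and $T\ge1$, there are admissible instances with $p=2d+3$ and two actions such that

$$V^{\rm mix}-V^r_\star\ge cT^\alpha.$$

These instances use a known time-varying input, as would arise from a reference signal or a moving obstacle. Removing this input does not allow a better exponent.

**Theorem 3 (No exogenous input).** For all $d\ge1$ and $s,\varepsilon>0$, there are admissible instances with $r=1$, $\omega\equiv0$ and a fixed action set such that $V^{\rm mix}-V^r_\star\ge cH^{\alpha-\varepsilon}$ for all large $H$. The state dimension and the action set depend on $\varepsilon$.

These results quantify the effect of going beyond quadratic costs. Trajectories are bounded, so with a known disturbance a quadratic reward satisfies Assumption 2 for every $s$, after rescaling and truncation. Its gap is therefore $O(H^\varepsilon)$ for every $\varepsilon>0$. At the other extreme, rewards that are only bounded allow a gap of order $H$ (Appendix A.5).

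## 5 Robust Control

We return to the deterministic problem (2). The surrogate of [1] is

$$\hat V^r(\mathbf a)=\sum_{n\ge0}\gamma^n\min_{x\in[\underline x_{n+1},\overline x_{n+1}]}R(x),$$

where the intervals enclose the reachable states. Its loss can be linear in $rH$, however good the predictor.

**Proposition 3 (Loss of the surrogate).** For every $s$, there are admissible instances with $\mathcal C=[-r,r]$ and a known disturbance in which, with the tightest possible intervals, the maximiser $\mathbf a$ of $\hat V^r$ satisfies $V^r_\star-V^r(\mathbf a)\ge r(H-2)/8$.

In the next statement, $\mathcal C$ is a box or an ellipsoid. We count real-arithmetic operations as in [16], one-step simulations and reward evaluations.

**Theorem 4 (Suboptimality bound).** Under Assumptions 1 and 2, Algorithm 1 runs in time polynomial in $H$, with a degree depending on $d,s,\rho,|\mathcal A|$. Its output satisfies

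$$V^r_\star-V^r(\hat{\mathbf a})\ \le\ V^{\rm mix}-V^r(\hat{\mathbf a})\ \le\ \underbrace{CH\sup_t\|\overline\omega(t)-\underline\omega(t)\|^s}_{\text{unknown disturbances}}+\underbrace{C(1+\Gamma)}_{\text{planning error}}.$$

For Lipschitz rewards and a radius $r=O(\sqrt{\ln N/N})$, as obtained in [1] from $N$ persistently exciting samples, the planning error is $O\big(1+(H^2\ln N/N)^{d/(3d+2)}\big)$. We make no optimality claim for the disturbance term. The order of the planning error, however, cannot be improved.

**Theorem 5 (Hardness).** Fix $d\ge1$ and rational $s>0$, $r\in(0,1]$. There is $c=c(d,s)>0$ such that it is NP-hard to distinguish

$$V^r_\star\ge H/2\qquad\text{from}\qquad V^r_\star\le H/2-cT^\alpha.$$

This holds for admissible instances with $p=2d+3$, two actions, a known disturbance, and $H$ written in unary. Finding a plan with suboptimality at most $cT^\alpha/2$ is also NP-hard.

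## Conclusion

For stable linear systems with Lipschitz rewards, the quantity $(rH)^{2d/(3d+2)}$ is both the worst-case value of randomisation and the threshold for approximating the robust objective in polynomial time. Two questions remain open: the best achievable disturbance term, and the rate for one fixed system without exogenous input as $\gamma\to1$.

## Broader Impact

This work is theoretical, and Algorithm 1 has not been tested or tuned for real-time use. Its guarantee concerns the total return. It does not exclude a low reward just after a splice, so hard safety constraints require a separate check.

---

# Supplementary Material

**Outline.** Appendices A.1–A.3 prove the upper bound, A.4–A.6 the lower bounds, and A.7–A.9 the results of Section 5.

## A Proofs

### A.1 Proof of Lemma 1

By Assumption 1 and variation of constants, every trajectory started from $x_0$, at any time, is bounded by $C$. Fix a plan and a disturbance. For a nonzero multi-index $\nu$, the derivative $\partial_\theta^\nu x$ starts at zero and solves

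$$\frac{\mathrm d}{\mathrm dt}\partial^\nu x=(A(\theta)-BK_{a_{\lfloor t\rfloor}})\,\partial^\nu x+\sum_i\nu_i\phi_i\,\partial^{\nu-e_i}x.$$

By induction, all derivatives of order at most $\lceil s\rceil$ are bounded by $C$, uniformly in time. The chain rule gives $\|R(x_{n+1}(\cdot))\|_s\le C$ on $Q$. Summing over $I$ proves the first claim for a known disturbance. For $s\le1$, the claim survives an infimum over $\omega$, since an infimum preserves a common Hölder constant.

For the second claim, fix $\omega$ and restart the state at time $\min I'$. After $j$ more steps, the original and restarted states differ by at most $C\rho^j$. The total reward therefore changes by at most $C\sum_j\rho^{j\bar s}\le C$. After the restart, the sums over $I$ and $I'$ depend on $\omega$ over disjoint time intervals. The constraints on $\omega$ are pointwise, so the infimum of their total is $J_I+J_{I'}$. ∎

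In particular,

$$|J_I(\mathbf a,\theta)-J_I(\mathbf a,\theta^c)|\le Cr^{\bar s}w(I)\qquad\text{for all }\theta\in Q. \tag{6}$$

### A.2 Proof of Proposition 1

We use the deterministic form of the Lovett–Meka theorem, restated for vectors of any length.

**Lemma 2 (Theorem 1 of [16]).** Let $n\ge16$, $v_1,\dots,v_M\in\mathbb R^n$ and $y^0\in[-1,1]^n$. Let $\lambda_i\ge0$ satisfy $\sum_ie^{-\lambda_i^2/16}\le n/32$. One can compute in time $O(n^4M)$ a point $y\in[-1,1]^n$ with at least $n/2$ coordinates in $\{\pm1\}$ and $\langle v_i,y-y^0\rangle\le C\lambda_i\|v_i\|_2$ for all $i$, where $C$ is absolute.

We first extend it to a continuum of constraints.

**Lemma 3 (Partial colouring of Hölder functions).** Let $n\ge E_0/4$, $y^0\in[-1,1]^n$, and $\|f_i\|_s\le\Lambda$ on $Q$ for $i\in[n]$. One can compute, in time polynomial in $n$, a point $y\in[-1,1]^n$ with at least $n/2$ coordinates in $\{\pm1\}$ and

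$$\sup_Q\Big|\sum_i(y_i-y_i^0)f_i\Big|\le C\Lambda r^sn^{1/2-s/d}.$$

*Proof.* Let $m=\lfloor(4n/E_0)^{1/d}\rfloor\ge cn^{1/d}$. For $j\ge0$, take the nested partitions of $Q$ into $(2^jm)^d$ equal subcubes. In the interior of each subcube, place a scaled copy of a fixed tensor grid of $\lceil s\rceil^d$ nodes. Level $j$ then has at most $2^{jd}n/128$ nodes.

Let $\Pi_j$ be the piecewise interpolation at these nodes, with degree at most $\lceil s\rceil-1$ in each variable. It satisfies $\Pi_j\Pi_{j-1}=\Pi_{j-1}$, and $\|\Pi_jg\|_\infty$ is at most $C$ times the maximum of $|g|$ over the nodes. Comparing $f_i$ with a Taylor polynomial on each subcube gives

$$\|f_i-\Pi_jf_i\|_\infty\le\epsilon_j:=C\Lambda\big(r/(2^jm)\big)^s.$$

Let $j_1$ be the least integer with $2^{sj_1}\ge\sqrt n$. We apply Lemma 2 to the following vectors:

- for each node $\vartheta$ of level $0$, the vectors $\pm(f_i(\vartheta))_i$, with $\lambda=0$;
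- for each node $\vartheta$ of level $j\in[j_1]$, the vectors $\pm((f_i-\Pi_{j-1}f_i)(\vartheta))_i$, with $\lambda=4\sqrt{(d+1)j}$.

There are $O(n^{1+d/(2s)})$ vectors, and

$$\sum e^{-\lambda^2/16}\le\frac n{64}\Big(1+\sum_{j\ge1}2^{jd}e^{-(d+1)j}\Big)\le\frac n{32}.$$

Set $f=\sum_i(y_i-y_i^0)f_i$. The constraints of level $0$ give $\Pi_0f=0$. Since $\Pi_jf-\Pi_{j-1}f=\Pi_j(f-\Pi_{j-1}f)$, those of level $j$ give $\|\Pi_jf-\Pi_{j-1}f\|_\infty\le C\sqrt{jn}\,\epsilon_{j-1}$. Finally, $\|f-\Pi_{j_1}f\|_\infty\le2n\epsilon_{j_1}\le2\sqrt n\,\epsilon_0$. Summing these bounds yields $\|f\|_\infty\le C\sqrt n\,\epsilon_0$. ∎

We now prove the proposition. In each cell, group the atoms into disjoint pairs, leaving at most one atom unpaired. The number $P$ of pairs lies in $[E/2,E]$.

Give the pair $(\mathbf a,\mathbf b)$ of cell $U$ the mass $\pi=\mu_U(\mathbf a)+\mu_U(\mathbf b)$ and the weight $\pi w(U)$. The weights sum to at most $H$, and each is at most $\ell+1$. Keep the $n=\lceil P/2\rceil\in[E/4,E]$ lightest pairs. Each of them has weight at most $\min(4H/E,\ell+1)$.

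For the $i$-th kept pair, set

$$f_i=\frac{\pi_i}2\big(J_U(\mathbf a,\cdot)-J_U(\mathbf b,\cdot)\big),\qquad y_i^0=\frac{\mu_U(\mathbf a)-\mu_U(\mathbf b)}{\pi_i}.$$

By Lemma 1, we can apply Lemma 3 with $\Lambda=C\min(H/E,\ell+1)$. Replace the two masses of each kept pair by $\pi_i(1\pm y_i)/2$. The profile changes by exactly $\sum_i(y_i-y_i^0)f_i$, which gives (4). Each coordinate $y_i=\pm1$ removes an atom, so the excess drops by at least $n/2\ge E/8$. ∎

### A.3 Proof of Theorem 1

If $r^{\bar s}H\le1$, then by (6) the atom of $\mu$ that is best at $\theta^c$ loses at most $Cr^{\bar s}H\le C\Gamma$. Assume now that $r^{\bar s}H>1$, and run steps 2–4 of Algorithm 1. Since $\alpha(3/2+s/d)=1$, we have

$$Tk^{-1/2-s/d}\le k. \tag{7}$$

*Initial cut.* By Lemma 1, the initial profile is within $Ck$ of $J(\mu,\cdot)$.

*Stage $0$.* Each reduction changes the profile by at most $CTE^{-1/2-s/d}$. The successive values of $E$ decrease geometrically and exceed $k$. By (7), the total change is at most $Ck$.

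*Stage $j\ge1$.* We bisect at most $k_{j-1}\le2k_j$ cells, and both halves inherit the distribution of their parent. This changes the profile by at most $Ck_j$ and leaves an excess of at most $4k_j$. The mixed cells now have length $\ell_j=H/(k2^j)$.

Since $(7/8)^{11}<1/4$, at most eleven reductions follow, each with $E\in(k_j,4k_j]$. From $k2^{-\eta j}\le k_j\le k$ and $\eta s/d\le1/2$, we get $k_j^{1/2-s/d}\le2^{j/2}k^{1/2-s/d}$. These reductions thus change the profile by at most

$$Cr^s(\ell_j+1)k_j^{1/2-s/d}\le C\big(2^{-j/2}Tk^{-1/2-s/d}+k_j\big)\le C\big(2^{-j/2}k+k_j\big).$$

*Final choice.* After stage $j_\star$, at most $k$ cells are mixed, and each has weight at most $r^{-\bar s}+1$. By (6), keeping the atom that maximises $J_U(\cdot,\theta^c)$ lowers the profile by at most $C$ per mixed cell, at every $\theta$.

*Concatenation.* Let $\hat{\mathbf a}$ follow, on each cell, the plan kept there. The final profile is $\sum_UJ_U(\hat{\mathbf a},\cdot)$, and there are at most $k+\sum_jk_j$ cells. By Lemma 1, this profile is within $C(k+\sum_jk_j)$ of $J(\hat{\mathbf a},\cdot)$.

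Since $\sum_{j\le j_\star}k_j\le Ck+E_0(j_\star+1)$, the total loss is at most $C(T^\alpha+1+\ln(r^{\bar s}H))$. If $s\le1$, then $r^{\bar s}H=T>1$ and this is $O(T^\alpha)$. If $s>1$, then $rH>1$ and this is $O(\Gamma)$. ∎

### A.4 Proof of Proposition 2

**Dynamics.** The state is $(\zeta,\xi,z,v,e)\in\mathbb R\times\mathbb R^d\times\mathbb R\times\mathbb R^d\times\mathbb R$, and the actions are the constant controls $u=\pm1$. With $\kappa=\ln3$, let

$$\dot\zeta=\kappa(\omega_\zeta-\zeta),\quad\dot\xi=\kappa(\zeta\theta-\xi),\quad\dot z=\kappa(u-z),\quad\dot v=\kappa(\omega_v-v),\quad\dot e=\kappa(\omega_e-e).$$

This has the form (1). The transition matrix is $3^{-t}(I+\kappa tN_\theta)$, where $N_\theta$ is the nilpotent coupling from $\zeta$ to $\xi$. Its $\ell_\infty$ operator norm is at most $2\cdot3^{-t/2}$, so Assumption 1 holds. All coordinates except $\zeta$ start at zero.

Choose $\zeta(0)$ and the bounded input $\omega_\zeta$ so that $\zeta(t)=1+\kappa'\max(1-t,0)$, where $\kappa'$ is fixed by $\kappa\int_0^13^{t-1}\zeta(t)\,\mathrm dt=1$. Then $\xi_n=\theta$ for all $n\ge1$. Holding $\omega_v=(3v_{n+1}-v_n)/2$ on $[n,n+1)$ makes $v$ follow any prescribed bounded sequence, and the same applies to $e$.

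Finally, $z_{n+1}=(z_n+2a_n)/3$, so $a_nz_{n+1}\in[1/3,1]$. Call step $n\ge1$ a *switch* if $a_n\ne a_{n-1}$. Then $|z_{n+1}|\le5/9$ at a switch, and $|z_{n+1}|\ge2/3$ otherwise. Fix two piecewise polynomial functions of class $C^{\lceil s\rceil}$:

- $\sigma:\mathbb R\to[-1,1]$, equal to $\operatorname{sign}z$ for $|z|\ge1/3$;
- $\psi:\mathbb R\to[0,1]$, equal to $1$ for $|z|\le5/9$ and to $0$ for $|z|\ge2/3$.

Thus $\sigma(z_{n+1})=a_n$, and $\psi(z_{n+1})$ is the indicator of a switch.

**Reward.** Let $m=\lceil(2K+k)^{1/d}\rceil$. Divide $[0,r/d]^d$ into $m^d$ cubes, with centres $\theta^j$ and half-side $h=r/(2md)$. The bumps

$$b_j(\theta)=\prod_{i=1}^d\max\big(0,\ 1-(\theta_i-\theta^j_i)^2/h^2\big)^{\lceil s\rceil+1}$$

take values in $[0,1]$, are positive on disjoint sets, and satisfy $b_j(\theta^j)=1$ and $b_j(0)=0$.

Let $\ell=H/(2k)\ge2$, and let $I_i$ be the block of the cell $[(i-1)\ell,i\ell)$, for $i\in[k]$. Then $w(I_i)\ge\ell/2$, and $\gamma^n>1/2$ on these blocks. Stack $W$ and $-W$ into $\widetilde W\in[-1,1]^{2K\times k}$, and define

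$$G(v,\xi)=h^s\sum_{i\le k}\sum_{j\le2K}\frac{\ell\,\widetilde W_{ji}}{2w(I_i)}\,b_i(v)b_j(\xi),\qquad R=\frac12+\frac14\big(\sigma(z)G(v,\xi)-\psi(e)\psi(z)\big).$$

We have $|G|\le1$, so $R\in[0,1]$. The derivatives of $G$ of order $i\le\lceil s\rceil$ are bounded by $Ch^{s-i}$. Treating increments shorter and longer than $h$ separately gives $\|G\|_s\le C$, and hence $\|R\|_s\le C$.

Prescribe $v_{n+1}=\theta^i$ for $n\in I_i$, and $v_{n+1}=0$ after the last block. Prescribe $e_{n+1}=0$ when $n-1$ and $n$ belong to the same $I_i$, and $e_{n+1}=1$ otherwise. Only switches inside a block are then penalised.

**Values.** For a plan $\mathbf a$, let $y_i=w(I_i)^{-1}\sum_{n\in I_i}\gamma^na_n$, and let $S(\mathbf a)$ be the sum of $\gamma^n$ over the penalised switches. Then

$$J(\mathbf a,\theta)=\frac H2+\frac{h^s\ell}8\sum_j(\widetilde Wy)_jb_j(\theta)-\frac{S(\mathbf a)}4.$$

Since $\mathcal C$ contains every $\theta^j$,

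$$V^r(\mathbf a)=\frac H2-\frac{h^s\ell}8\|Wy\|_\infty-\frac{S(\mathbf a)}4. \tag{8}$$

Tossing a fair coin between the two constant plans yields $H/2$ for every $\theta$, which proves claim 1. Playing $y_i\in\{\pm1\}$ throughout each $I_i$ gives $S(\mathbf a)=0$, which proves claim 2. Every block with $y_i\notin\{\pm1\}$ contains a penalised switch, so $S(\mathbf a)\ge\operatorname{frac}(y)/2$. Together with $h^s\ell\ge cTk^{-1}(K+k)^{-s/d}$, this proves claim 3. ∎

### A.5 Proof of Theorem 2

Let $k$ be the largest power of two not exceeding $T^\alpha$. Then $k\le H^{2/3}\le H/4$. Take for $W$ the Sylvester–Hadamard matrix $\mathsf H_k$, so that $\|Wy\|_\infty\ge k^{-1/2}\|Wy\|_2=\|y\|_2$. Either $\operatorname{frac}(y)\ge k/2$ or $\|y\|_2\ge\sqrt{k/2}$. Proposition 2 therefore gives

$$V^{\rm mix}-V^r_\star\ge c\min\big(k,\ Tk^{-1/2-s/d}\big)\ge cT^\alpha.\qquad∎$$

If the reward is only required to be bounded, we can replace the factor $h^s$ in $G$ by $1$. Take $k=\lfloor H/4\rfloor$, and let the rows of $W$ be all sign vectors. Then $\|Wy\|_\infty=\|y\|_1\ge k-\operatorname{frac}(y)$, and (8) gives a gap of at least $k/8$.

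### A.6 Proof of Theorem 3

We let periodic action patterns play the role of the blocks. Fix an integer $p'\ge1+2s/\varepsilon$, and let $\mathcal A=\{\pm1\}^{p'}$. Keep only the states $\zeta,\xi,z$ of Appendix A.4, now with $z\in\mathbb R^{p'}$. A constant control holds $\zeta\equiv1$, so that $\xi_n=(1-3^{-n})\theta$. With $z_0=\mathbf 1$ and the convention $a_n=\mathbf 1$ for $n<0$,

$$z_{n+1}=2\sum_{i\ge0}3^{-i-1}a_{n-i}.$$

Let $k\ge8$ be the largest power of two not exceeding $H^\alpha$. Set $q=\lceil\log_2k/(p'-1)\rceil$ and $\delta=3^{-qs}\ge cH^{-\varepsilon}$. The words of $\mathcal A^q$ form at least $2^{p'q}/q\ge k$ classes under cyclic rotation. Map these classes onto $[k]$, and let $i_n$ be the resulting label of $(a_{n-q+1},\dots,a_n)$. Then $i_n\ne i_{n-1}$ implies $a_n\ne a_{n-q}$.

Let $W$ be $\mathsf H_k$ without its all-ones row. With $h$, $b_j$ and $\widetilde W$ as in Appendix A.4, set $g_i=h^s\sum_j\widetilde W_{ji}b_j$. These functions satisfy $|g_i|\le1$, $\|g_i\|_s\le C$ and $\sum_ig_i=0$. We use a reward such that

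$$R(x_{n+1})=\frac12+\frac\delta4\big(g_{i_n}(\xi_{n+1})-\mathbb 1\{a_n\ne a_{n-q}\}\big).$$

To construct it, note that the last $q+1$ actions confine $z_{n+1}$ to a cube of half-side $3^{-q-1}$. The centres of distinct such cubes are at sup-distance at least $4\cdot3^{-q-1}$. The cubes therefore have smooth cut-off functions $\chi$ with disjoint supports and $\|\delta\chi\|_s\le C$. Gluing the above expressions with these cut-offs gives $R\in[0,1]$ and $\|R\|_s\le C$.

Replacing $\xi_{n+1}$ by $\theta$ changes any return by at most $C\delta\sum_n3^{-n\bar s}\le C\delta$. Draw uniformly among $k$ plans of period $q$, one per label. From step $q$ onwards there is no penalty and the $g_i$ cancel, so $V^{\rm mix}\ge H/2-C\delta q$.

For a deterministic plan, let $y_i=H^{-1}\sum_{n:\,i_n=i}\gamma^n$. This is a probability vector, so $\|Wy\|_2^2=k\|y\|_2^2-1$. The steps with $\gamma^n>1/2$ have total weight at least $H/2$, and there are two cases.

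- These steps use more than $k/8$ labels. Then $\sum_n\gamma^n\mathbb 1\{a_n\ne a_{n-q}\}\ge k/16$.
- They use at most $k/8$ labels. Then $\|y\|_2^2\ge2/k$ by Cauchy–Schwarz, so $\|Wy\|_\infty\ge k^{-1/2}$. Hence $\sum_n\gamma^ng_{i_n}(\theta^j)\le-h^sHk^{-1/2}$ for some $j$.

It follows that

$$V^{\rm mix}-V^r_\star\ge\frac\delta4\min\Big(\frac k{16},\ h^sHk^{-1/2}\Big)-C\delta q.$$

Both terms of the minimum are at least $cH^\alpha$, and $q=O(\ln H)$. This concludes the proof. ∎

### A.7 Proof of Proposition 3

Use the dynamics of Appendix A.4 with $d=1$ and $e_{n+1}=(-1)^n$. For $|e|,|\xi|\le1$, let

$$R=\frac12+\frac{1+\sigma(z)}8\,e\xi-\frac{1-\sigma(z)}{16}\,r,$$

and extend $R$ by a fixed smooth cut-off. At step $n$, action $+1$ earns $1/2+(-1)^n\theta/4$ and action $-1$ earns $1/2-r/8$. The surrogate values the former at $1/2-r/4$. Its maximiser therefore always plays $-1$, and has robust value $H/2-rH/8$. Always playing $+1$ has robust value $H/2-r/(4(1+\gamma))\ge H/2-r/4$. ∎

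### A.8 Proof of Theorem 4

**Disturbances.** The algorithm plans with $\omega=(\underline\omega+\overline\omega)/2$. By Assumptions 1 and 2, this changes every $J(\mathbf a,\theta)$ by at most $CH\sup_t\|\overline\omega-\underline\omega\|^s$. It thus suffices to treat a known disturbance.

**Relaxation.** We make three approximations, each with a total error of at most $C$.

1. We truncate the return after $n_1=\lceil H\ln H\rceil$ steps, since $H\gamma^{n_1}\le1$.
2. With $q=\lceil\ln H/(\bar s\ln(1/\rho))\rceil$, we compute the reward of step $n$ from the trajectory restarted at time $\max(n+1-q,0)$. The error per step is at most $C\rho^{q\bar s}\le C/H$, and the result depends only on $n$, $\theta$ and the last $q$ actions.
3. We replace $\mathcal C$ by a net of mesh $H^{-1/\bar s}$, with $O(H^{d/\bar s})$ points. Lemma 1 bounds the error.

Consider the layered graph whose vertices in layer $n\le n_1$ record the last $\min(n,q-1)$ actions, and whose edges append an action. It has at most $n_1|\mathcal A|^q$ edges, a number polynomial in $H$. Its maximal paths are the truncated plans, and for each $\theta$ their approximate return is a sum of edge rewards. We round these rewards to multiples of $1/n_1$, at a cost of at most $1$.

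Every distribution over plans induces a unit flow. Conversely, every unit flow decomposes into at most as many paths as there are edges. Maximising the minimum return of a unit flow over the net is a linear program of polynomial size. We solve it, decompose its solution, and extend each path by a fixed action. This gives a distribution $\mu$ with polynomial support and $\min_{\mathcal C}J(\mu,\cdot)\ge V^{\rm mix}-C$.

**Rounding.** Apply the procedure of Theorem 1 to the truncated returns $J_{I\cap[0,n_1)}$, which also satisfy Lemma 1. Each of them is evaluated with at most $n_1$ simulation steps. The initial excess is polynomial in $H$, so Lemma 3 is called $O(1+\ln H)$ times, on inputs of polynomial size. The additional loss is at most $C(1+\Gamma)$. ∎

### A.9 Proof of Theorem 5

We start from a bounded-occurrence form of Guruswami's theorem [21].

**Lemma 4 (Lemma 3.2 of [22]).** There is $\varepsilon_0>0$ with the following property. Let $S\in\{0,1\}^{K_0\times k}$ have four ones per row and at most three per column. It is NP-hard to distinguish the case where $Sy=0$ for some $y\in\{\pm1\}^k$ from the case where $Sy$ has at least $\varepsilon_0K_0$ nonzero entries for every $y\in\{\pm1\}^k$.

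We may assume that $k$ is large and that no column is zero, so that $k/4\le K_0\le k$. Pad $S$ with zero rows until its number of rows $K<2K_0$ is a power of two. Following [20], let $W=\mathsf H_KS/3$, whose entries lie in $[-1,1]$. Apply Proposition 2 with $H=\lceil r^{-s}k^{1/\alpha}\rceil\ge4k$, so that $k\le T^\alpha\le2k$. The instance is explicit, and its data can be evaluated to any inverse-polynomial precision in time polynomial in $k$.

In the first case of Lemma 4, claim 2 gives $V^r_\star\ge H/2$.

In the second case, let $y\in[-1,1]^k$ satisfy $\operatorname{frac}(y)\le\varepsilon_0K_0/6$. Rounding its fractional coordinates to signs changes at most $\varepsilon_0K_0/2$ entries of $Sy$. After rounding, at least $\varepsilon_0K_0$ entries have absolute value at least $2$. Hence $\|Sy\|_2^2\ge2\varepsilon_0K_0$, and

$$\|Wy\|_\infty\ge K^{-1/2}\|Wy\|_2=\|Sy\|_2/3\ge c\sqrt k.$$

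Claim 3 now gives

$$V^r_\star\le H/2-c\min\big(k,\ Tk^{-1/2-s/d}\big)\le H/2-cT^\alpha.$$

Finally, (8) evaluates the robust value of any plan from its first $O(H)$ actions in polynomial time. A plan with suboptimality at most $cT^\alpha/2$ would therefore distinguish the two cases. ∎
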